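# Removing Repeated Messages Makes Unfolding Trees Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks evaluate unfolding trees, in which the same information occurs many times. Several architectures prune these trees, and it is natural to ask how much expressivity pruning alone can provide. We study the *$k$-trail tree*, obtained by cutting every branch before it uses a directed edge for the $(k+1)$-th time. For every finite $k\ge1$, the $k$-trail tree of a single vertex, taken to its full height, determines a finite, connected, simple undirected graph and that vertex up to isomorphism. The tree carries no identifiers or added features, and not even the occurrences of the root are marked. For $k\ge 2$, the trees of all vertices still determine a connected graph when the multiplicities of isomorphic subtrees are discarded, so max aggregation suffices. The computation is exponential in the worst case. We show that this is unavoidable for pruning rules that depend only on the equalities among the vertices of a walk, when subtrees are merged according to the vertices they represent.

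## 1 Introduction

A message passing neural network (MPNN) computes the embedding of a vertex from its unfolding tree, whose nodes are the walks starting at that vertex. Its expressivity is therefore bounded by the Weisfeiler-Leman algorithm (1-WL) [22, 26]. Unfolding trees are highly redundant, since a walk may cross the same edge arbitrarily often.

Bause, Moustafa, Langguth, Gansterer and Kriege [3] separate two kinds of redundancy. They reduce *information redundancy* by pruning the unfolding tree, and *computational redundancy* by merging isomorphic subtrees into a directed acyclic graph (DAG). Their neighborhood trees are incomparable with 1-WL on node level, as are the path-based trees of Chen et al. [5]. They conjecture that neighborhood trees are stronger than 1-WL on graph level, and they leave open how the two redundancies interact with expressivity.

The underlying difficulty is that pruning leaves no record. A node with few children may represent a vertex of small degree, or a vertex whose other children were cut. Pruning can thus reveal cycles, but it can also erase differences that 1-WL detects.

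**Our contribution.** We bound the repetitions of *messages*, i.e., directed edges, instead of vertices. For finite simple undirected graphs we prove the following.

- If each message may occur at most $k$ times on a branch, for any fixed $k\ge1$, one pruned tree of full height determines the connected component of its root (Theorem 2). Without the bound, the expressivity drops to that of 1-WL.
- For $k\geq2$, connected graphs remain distinguishable when all multisets in the aggregation and readout are replaced by sets (Theorem 3). On unpruned trees, this aggregation cannot distinguish any two unattributed graphs without isolated vertices.
- Among rules that depend only on equalities between the vertices of a walk, completeness requires a vertex-labeled merge DAG of size $2^{\Omega(n)}$ on the complete graph $K_n$. For such rules, a small DAG and a long range together force messages to repeat (Theorem 8).

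The results concern expressivity, and we make no claim about practical efficiency. We also do not decide the conjecture of [3] for neighborhood trees themselves.

## 2 Related Work

The closest methods are neighborhood trees [3], RFGNN [5] and PathNNs [20]. The latter two build on trees of simple paths, which go back to Godsil [10]. Such trees lose information on node level: a vertex of a triangle and the middle of a five-vertex path have the same tree. Forbidding repeated *undirected* edges fails in the same way, with a seven-vertex path. Graziani et al. [11] study the power of paths annotated with distances. Our rule keeps immediate returns along an edge, known as *tottering* [17], and the proofs rely on them.

Known routes to full expressivity let the network recognize vertices. They use unique or random identifiers [1, 15], matrix-valued messages [25], random delays [9], agents that mark vertices [19], or nested individualization [24]. DropGNN [23] deletes random vertices and separates arbitrary neighborhoods when port numbers are available. Anonymous walks [21] record explicitly which positions of a walk coincide. In our setting these coincidences must be inferred from the shape of the tree. We are not aware of an earlier completeness theorem for a pruned unfolding tree without additional labels.

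Our proofs use several established ideas. Marking the root, an intermediate step here, is the mechanism of ID-GNN [27]. The traversal in Proposition 6 is Trémaux's depth-first search, and Theorem 3 uses the joins of Edmonds and Johnson [8]. Appendix A adapts the classical argument for commuting words [16]. Theorem 8 applies the support method for symmetric circuits [2, 6] to merge DAGs.

## 3 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, with vertex attributes $\mu$, which may be constant. Isomorphisms preserve attributes and roots. Paths have no repeated vertices.

*Digraphs* are finite and loopless and may have parallel arcs. Their components are weak components. A digraph is *balanced* if in-degree equals out-degree at every vertex. It is *symmetric at $x$* if $xy$ and $yx$ have the same multiplicity for all $y$, and *symmetric* if this holds for all $x$.

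For a digraph $D$, let $T(D,x)$ be the tree of all walks from $x$ that use no arc more often than its multiplicity. Walks are vertex sequences, so parallel arcs do not create additional children. A node *represents* the last vertex of its walk and carries only the attribute of that vertex.

**States and completions.** Fix a vertex $r$. A *state* $\sigma=(D,x)$ consists of a digraph and a current vertex such that $D$ becomes balanced when an arc $rx$ is added. If $x=r$, nothing is added. We write $T(\sigma)=T(D,x)$. A step to $y$ deletes one arc $xy$ and gives the state $\sigma y$. Arcs not incident with $r$ are *inner*.

The maximal walks from $x$ are called *completions*. By counting degrees, they are exactly the walks that end at $r$ and use all arcs at $r$. By Euler's theorem, one completion covers the entire component of $x$. In particular, every vertex of that component is reachable from $x$.

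For a node of a tree, let $\lambda$ and $\mathrm{hgt}$ be the smallest and the largest distance to a leaf below it. A step to a child is *direct* if it decreases $\lambda$. In that case we also call the child direct.

**Tree canonization.** The architecture DAG-MLP [3] is a neural version of the recursion
$$c(\omega)=f\big(\mu(\omega),\{\!\{c(\nu)\mid \nu\text{ is a child of }\omega\}\!\}\big).\tag{1}$$
For injective $f$, the value at the root identifies the tree up to isomorphism.

## 4 Complete Invariants from Pruned Trees

We first define the trees and state the two main theorems. We then treat trees with a marked root, remove the mark, and finally bound the computational cost.

### 4.1 Removing Repeated Messages

**Definition 1 ($k$-trail tree).** Let $kG$ be the digraph with $k$ arcs in each direction for every edge of $G$. The *$k$-trail tree* of a vertex $v$ is $W_k^v(G)=T(kG,v)$.

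This is a subtree of the infinite unfolding tree of $v$. If $G$ is connected and has $m$ edges, its height is $2km$.

**Theorem 2.** Let $k\ge1$, and let $G$ and $H$ be connected graphs. Then $W_k^v(G)\simeq W_k^w(H)$ if and only if some isomorphism from $G$ to $H$ maps $v$ to $w$.

Consequently, the multiset of $k$-trail trees determines every graph, connected or not.

### 4.2 Removing Repeated Subtrees

Merging isomorphic siblings creates parallel edges in the merge DAG. Discarding these edges amounts to replacing the multiset in (1) by a set. We call two nodes *equivalent*, written $\omega\approx\omega'$, if they then receive the same value. Thus they have the same attribute, and every child of either is equivalent to a child of the other. Trees are equivalent if their roots are.

Equivalent nodes agree in $\lambda$. Moreover, every continuation of $\omega$ has an *answer*: a continuation of $\omega'$ of the same length such that corresponding nodes are equivalent.

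**Theorem 3.** Let $k\ge2$. Every connected graph $G$ has a vertex $r$ such that, for every connected graph $H$ and vertex $r'$ of $H$,
$$W_k^r(G)\approx W_k^{r'}(H)\quad\Longrightarrow\quad G\simeq H.$$
Hence the set of equivalence classes of its $k$-trail trees determines a connected graph.

Both theorems transfer to neural networks. For graphs of bounded size over a finite attribute set, only finitely many subtrees occur, and we can encode them by one-hot vectors. The sum of such vectors determines their multiset, and the coordinatewise maximum determines their set. A multi-layer perceptron can realize $f$ on the resulting finite domain.

### 4.3 Recognizing Vertices from a Marked Root

Two roots are *marked* if they share an attribute that no other vertex has. We show that this mark propagates along a path.

Let $B,B'$ be balanced digraphs with marked roots $v_0,v_0'$ and paths $v_0\dots v_\ell$ and $v'_0\dots v'_\ell$. Assume that $B$ is symmetric at $v_0,\dots,v_{\ell-1}$ and that $B'$ is symmetric at $v'_0,\dots,v'_{\ell-1}$. The following definitions apply to both digraphs.

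For $i\le\ell$, a walk is *$i$-clean* if it begins with $v_0\dots v_i$ and afterwards avoids $v_0,\dots,v_{i-1}$. If it ends at $v_i$, an *$i$-probe* is a continuation
$$z_1\,v_i\,z_2\,v_i\cdots z_p,\qquad p\ge1,\quad z_1,\dots,z_p\notin\{v_0,\dots,v_i\},$$
after which no step to $v_i$ is possible. A vertex $z\notin\{v_0,\dots,v_i\}$ has a *surplus* if more arcs $v_iz$ than arcs $zv_i$ remain before the probe. A probe can end at $z$ exactly if $z$ has a surplus. The number of its visits to $z$ is then one more than the number of remaining arcs $zv_i$.

**Lemma 4.** Let $\omega\approx\omega'$ be $i$-clean nodes of $T(B,v_0)$ and $T(B',v_0')$.

1. If $\omega y\approx\omega'y'$ and $a<i$, then $y=v_a$ if and only if $y'=v_a'$.
2. The walk $\omega$ ends at $v_i$ if and only if $\omega'$ ends at $v_i'$.
3. If they end there, every answer to an $i$-probe of either walk is an $i$-probe of the other.

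*Proof.* We use induction on $i$. For (1), take the least $a<i$ with $y=v_a$ or $y'=v'_a$, if there is one. Both extended walks are $a$-clean, so (2) for $a$ gives both equalities.

For $i=0$, statement (2) holds by the mark. Let $i>0$, and suppose that $\omega$ ends at $v_i$ while $\omega'$ ends at $x'\ne v'_i$. By symmetry at $v_{i-1}$, we can extend $\omega$ by $v_{i-1}$. By (1), the answer is $v'_{i-1}$. Now no vertex has a surplus at $v_{i-1}$, whereas $x'$ has one at $v'_{i-1}$. Only one of the two walks therefore has an $(i-1)$-probe, contradicting (3) for $i-1$. The converse is symmetric.

For (3), the answer stays $i$-clean by (1) and visits $v_i'$ at the right times by (2). A further step to $v_i'$ would have to be answered by a step to $v_i$, which is impossible. ∎

Without a mark, the following observation will help to locate the root.

**Lemma 5.** In any state, every step into or out of $r$ is direct. No shortest completion begins with $xyx$, where $x,y\neq r$.

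*Proof.* A shortest completion contains no closed subwalk avoiding $r$, since it could be deleted. This proves the last claim. A completion from $r$ consists of closed walks, one for each arc leaving $r$, and these can be permuted. Finally, suppose that the arc $xr$ is present. A shortest completion from $x$ consists of a closed walk $A$, the arc $xr$, and a remainder. If $A$ is nonempty, it passes through $r$, so it can be rotated and placed after $xr$. ∎

A *pendant* vertex of a rooted digraph is a non-root vertex with exactly one neighbor. Let $D^*$ arise from $D$ by merging pendant vertices that have the same neighbor and attribute, adding their multiplicities.

**Proposition 6.** Let $D$ be a connected symmetric digraph and $D'$ a connected balanced digraph, with marked roots $s,s'$. If $T(D,s)\approx T(D',s')$, then $D^*\simeq D'^*$.

*Proof.* We perform a depth-first search in $D$ and follow its answer in $D'$. We maintain stacks $v_0\dots v_i$ and $v_0'\dots v_i'$, which are paths. Let $B,B'$ consist of the unused arcs and the arcs of these paths. We maintain four invariants:

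- The current nodes are equivalent.
- The arcs deleted from $D$ and $D'$ to obtain $B$ and $B'$ form symmetric digraphs.
- $B'$ is symmetric at $v_0',\dots,v'_{i-1}$.
- Popped vertices have no arcs left, and non-pendant vertices not yet pushed have lost none.

After pushing $v_i$ and $v_i'$, we proceed as follows.

*Symmetry.* No vertex has a surplus at $v_i$. By Lemma 4(3), none has one at $v_i'$. Since $B'$ is balanced and symmetric at the earlier stack vertices, it is symmetric at $v_i'$.

*Arcs to the stack.* Let $a\le i-2$, and let $c,c'$ be the multiplicities of $v_iv_a$ and $v_i'v_a'$. By Lemma 4(1), both are zero or both are positive. In the latter case, step to $v_a$, which is answered by $v_a'$. The only vertices with a surplus there are $v_i$ and $v_i'$. So the unique shortest $a$-probes visit $v_i$ exactly $c$ times and $v_i'$ exactly $c'$ times. By Lemma 4(3), $c=c'$ and these probes answer each other. Following them uses all arcs between the two vertices on each side and returns to the tops of the stacks.

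*Dead ends.* A *dead end* is a vertex outside the stack whose only neighbor in $B$ is $v_i$, and likewise in $B'$. By Lemma 4, a step to a dead end is answered by a step to a vertex outside the stack whose only out-neighbor is $v_i'$. By balance and symmetry at $v_i'$, that vertex is a dead end. The converse holds as well. We step to dead ends and back as long as possible. This exhausts them on both sides and shows that their total multiplicities agree for each attribute. At this stage, the dead ends are exactly the pendant neighbors of $v_i$ in $D$ and of $v_i'$ in $D'$.

*New vertices.* By Lemma 4(1), $v_i$ has a remaining out-neighbor outside the stack if and only if $v_i'$ has one. As long as this holds, step to such a vertex $y$, with answer $y'$. Both are non-pendant and have not been pushed before. Push them and process them recursively. Afterwards they have arcs only to and from $v_i$ and $v_i'$, respectively. Step back, which is answered by a step back, and pop them. Now $y$ and $y'$ are the only possible dead ends. Repeating the dead-end step shows that their remaining multiplicities agree and exhausts them.

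At the end, all arcs at visited vertices are used on both sides. By connectivity, all vertices were visited. Matching the vertices that were pushed together, and then the merged pendant vertices, gives the isomorphism. ∎

### 4.4 Expressivity of k-Trail Trees

For Theorem 3, we record the neighborhood of the root in the remaining multiplicities and then read it with Proposition 6.

*Proof of Theorem 3.* We may assume that $G$ has an edge. If $G$ has a non-cut vertex of degree at most two, let $r$ be such a vertex. Otherwise, let $r$ be a non-cut vertex of an end block. All vertices of that block then have degree at least three in $G$. Fix $u\in N(r)$. In both cases $C=G-r$ is connected, and at most one vertex of $N(r)\setminus\{u\}$ has degree one in $C$.

Suppose that $W_k^r(G)\approx W_k^{r'}(H)$. At the root we have $\lambda=2k\deg(r)$, so $r$ and $r'$ have the same degree $d$.

Let $X$ be whichever of $N(r)$ and $N(r)\setminus\{u\}$ has even size. Let $J$ be a smallest edge set in $C$ whose odd-degree vertices are exactly $X$. It is a forest and splits into edge-disjoint paths $P_1,\dots,P_b$ that pair up $X$. Consider the following walk from $r$:

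1. For each $i$, enter $P_i$ from $r$, traverse it, and return to $r$.
2. Do the same with every $P_i$ reversed.
3. Step to neighbors and back until only one arc $ru$ and one arc $ur$ remain at $r$. Then step to $u$.

This is possible because $k\ge2$. Fix an answer in $H$.

*The answer uses a copy of $J$.* Both walks have length $2kd-1+2|J|$ and end in a node with $\lambda=1$. So the answer ends at some $u'\in N(r')$ and has used all arcs at $r'$ except one arc $u'r'$. It has therefore used exactly $2|J|$ inner arcs.

Below the final nodes, the steps to $r$ and $r'$ are exactly the steps to leaves. The occurrences of $u$ and $u'$ are exactly the parents of leaves. We may thus delete the leaves and mark $u,u'$ while preserving equivalence. Proposition 6 gives $D^*\simeq D'^*$. Here $D$ is $C$ with multiplicity $k-1$ on $J$ and $k$ elsewhere, and $D'$ is the component of $u'$ formed by the unused inner arcs in $H$.

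Each edge of $J$ between non-pendant vertices corresponds to an edge that the answer used once in each direction. By the choice of $r$, at most one edge of $J$ is pendant. If there is one, its merged multiplicity is not divisible by $k$. The answer then used a corresponding pendant edge in both directions.

This accounts for all $2|J|$ inner arcs. Hence there is an isomorphism $g$ from $C$ onto a component of $H-r'$ with $g(u)=u'$. Moreover, the answer uses the edges of $J'=g(J)$ once in each direction and uses no other inner edge.

*The walks visit the root at the same times.* Consider a step $xy$ of either walk, where $x$ is not the root. If $y$ is the root, Lemma 5 shows that this step and all possible next steps are direct. Otherwise an arc $yx$ is still available, because $k\ge2$. By Lemma 5, the steps $xy$ and $yx$ are then not both direct. Equivalence preserves this distinction, and the claim follows by induction along the walks.

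*The isomorphism preserves the neighborhood.* After phase 1, both walks are therefore at the root and have used $|J|$ inner arcs. Each leaves $\rho=2kd-2b$ arcs at the root.

In $G$, the inner edges used an odd number of times by any completion have odd degree exactly at $X$. By minimality of $J$, we have $\lambda\ge\rho+|J|$.

Suppose that phase 1 of the answer used an inner edge in both directions. Take the reverses of its other $|J|-2$ inner arcs, together with the $\rho$ unused arcs at $r'$. These arcs are available and form a balanced digraph. An Euler tour of the component of $r'$ is a completion of length at most $\rho+|J|-2$, a contradiction.

So phase 1 of the answer partitions $J'$ into trails whose ends lie in $N(r')$. The odd-degree vertices of $J'$ are $g(X)$, and thus $g(X)\subseteq N(r')$. Together with $g(u)=u'$ and $\deg(r)=\deg(r')$, this gives $g(N(r))=N(r')$. Since $H$ is connected, setting $g(r)=r'$ yields an isomorphism from $G$ to $H$. ∎

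Theorem 2 covers $k=1$ and arbitrary roots, where this argument fails. In fact, a tree isomorphism need not preserve the occurrences of the root. In a cycle with $k=1$, walk from $r$ to its other neighbor. The two subtrees below this node are paths of equal length, and only one of them starts at $r$. We show that such ambiguities are harmless.

A *$q$-state* is a state with $x\ne r$ in which the arcs at $r$ are as follows: one arc $tr$, and one arc in each direction between $r$ and every vertex of a set $M$, where $|M|=q$ and $t\notin M$. Its *inner tree* $U(\sigma)$ consists of the walks that avoid $r$. Each node has an additional label stating whether it represents $t$, a vertex of $M$, or neither.

**Proposition 7.** If $\sigma,\sigma'$ are $q$-states with $T(\sigma)\simeq T(\sigma')$, then $U(\sigma)\simeq U(\sigma')$.

The proof is given in Appendix A.

*Proof of Theorem 2.* A graph isomorphism clearly induces a tree isomorphism. Conversely, put $r=v$ and $r'=w$, and fix a tree isomorphism. As before, $r$ and $r'$ have the same degree $d$, and we may assume $d\ge1$. The shortest completions use only arcs at the root.

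Step to each neighbor of $r$ and back $k-1$ times. The image of this walk lies on a shortest completion, so it also consists of $(k-1)d$ round trips. It leaves $d$ arcs out of $r'$ and has $d$ children. Hence exactly one arc in each direction remains on every edge at $r'$.

The children of these two nodes give a bijection $t\mapsto t'$ from $N(r)$ to $N(r')$ and corresponding $(d-1)$-states with isomorphic trees. By Proposition 7, their inner trees are isomorphic. The inner tree at $t$ is $T(kC_t,t)$, where $C_t$ is the component of $t$ in $G-r$. In this tree, $t$ is marked and membership in $N(r)$ is an attribute.

Now apply Proposition 6. All multiplicities equal $k$, so the merged multiplicities determine the numbers of pendant vertices. Thus $C_t\simeq C_{t'}$ by an isomorphism that preserves adjacency to the root.

A component with $e$ vertices in $N(r)$ arises from exactly $e$ choices of $t$. So $G-r$ and $H-r'$ have equally many components of each isomorphism type, including adjacency to the root. Combining their isomorphisms with $r\mapsto r'$ proves the theorem. ∎

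### 4.5 Computational Complexity and Expressivity

A subtree of a $k$-trail tree is determined by the current vertex and the remaining multiplicities. For a graph with $n$ vertices and $m$ edges, the merge DAG therefore has at most $n(k+1)^{2m}$ nodes. We show that no rule of the same kind avoids an exponential bound.

An *equality rule* is a set of vertex sequences of bounded length that contains the single vertices and is closed under nonempty prefixes and injective renaming. It may depend on $n$. It prunes an unfolding tree to the walks that it contains. Path trees and $k$-trail trees arise from equality rules. Neighborhood trees do not, since they use distances in the graph.

The *size* of a rule is the number of distinct subtrees of its $n$ trees on $K_n$, where each node is labeled by the vertex it represents. This is the number of nodes of the merge DAG under the labeling $\phi$ of [3]. We write $\mathsf C^j$ for first-order logic with counting and $j$ variables, which corresponds to $(j-1)$-dimensional WL [4].

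**Theorem 8.** Let $n>8$ and $2\le j\le n/4$, and consider an equality rule of size less than $\binom nj$.

1. Any two $\mathsf C^j$-equivalent graphs on $n$ vertices have the same multiset of pruned trees.
2. If the rule keeps a path with $h$ edges in $K_n$, it keeps a walk in $K_n$ that uses some arc at least $\lfloor h/2\rfloor/j$ times.

In particular, equality rules that distinguish all connected $n$-vertex graphs have size $2^{\Omega(n)}$.

The proof is given in Appendix B.

## 5 Conclusion

Any finite bound on the repetitions of a message turns the unfolding tree, taken to full height, into a complete invariant of connected rooted graphs. If the bound is at least two, connected graphs can be identified without counting. For equality rules, this power requires exponential merge DAGs, and the two kinds of redundancy constrain each other. It remains open whether Theorem 3 holds for $k=1$, and whether allowing each *vertex* twice per branch also gives a complete invariant.

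## Appendix A: Removing the Root Mark

We prove Proposition 7. Throughout, states have no parallel arcs at $r$, and $o(\sigma)$ denotes the number of arcs leaving $r$. In a $q$-state,
$$\lambda=2q+1+\operatorname{dist}(x,t),\tag{2}$$
where distance is measured along inner arcs. Indeed, every completion uses the $2q+1$ arcs at $r$, and by counting degrees its inner arcs contain a path from $x$ to $t$. A shortest such path attains the bound.

A *$q$-star* is a state with $x=r$ in which the arcs at $r$ join it to $q$ vertices, once in each direction. It has $\lambda=2q$.

### A.1 Trees of Exhausted Roots

A tree is *spent* if, ignoring attributes, it is isomorphic to the tree of a state with $o=0$. The subtree at any node of a spent tree is spent. Splitting $r$ into two vertices shows that the following states also have spent trees:

- a state with $x=r$ and $o=1$;
- a 1-state in which the vertex of $M$ is not reachable along inner arcs.

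The *excess* of a node is $\varepsilon=\mathrm{hgt}-\lambda$. A *shortest branch* is a shortest path from the root of a tree to a leaf.

**Lemma 9.** In a spent tree, the following hold.

1. Two nodes of equal depth on shortest branches both have zero excess or both have positive excess.
2. For any two direct children of the root, there are shortest branches through them and a depth $j$ with $2\le j<\lambda$ at which the two excesses sum to more than the excess of the root.

*Proof.* Consider a state $(D,x)$ with $o=0$ and $x\ne r$. Then $r$ has one incoming arc, and the shortest branches are the shortest paths $R$ from $x$ to $r$. The excess $\varepsilon_R(j)$ at depth $j$ counts the arcs in those components of the balanced digraph $D-R$ that meet $R$ at a position at least $j$.

If $\varepsilon_R(j)=0$, the vertices at these positions have no arcs outside $R$. Tracing back from $r$, every shortest path then agrees with $R$ at these positions and has zero excess there. This proves (1).

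For (2), choose shortest paths $R_1,R_2$ through the two children that first meet again at position $j$ and coincide afterwards. Then $2\le j<\lambda$. Let $\varepsilon_0$ be the excess of the root. The components of $D-R_2$ that meet $R_2$ only before position $j$ contain $\varepsilon_0-\varepsilon_{R_2}(j)$ arcs. They contain no arc of $R_1$, because the initial part of $R_1$ is connected to position $j$ in $D-R_2$. In $D-R_1$, the first $j$ arcs of $R_2$ connect all these components to position $j$. Hence $\varepsilon_{R_1}(j)\ge\varepsilon_0-\varepsilon_{R_2}(j)+j$. ∎

**Lemma 10.** The following states do not have spent trees: (a) a 1-state in which the vertex $p\in M$ is reachable along inner arcs; (b) a 2-star.

*Proof.* (a) Follow an Euler walk of the inner component from $x$ to $t$, and stop at its last visit to $p$. It suffices to treat the resulting state, in which $x=p$ and the only inner arc at $p$ is one arc $py$.

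There are two children, $r$ and $y$, and both are direct. Let $Z$ be the subtree reached by $p\,r\,p\,y$. The subtree at the child $y$ is $Z$ with two further steps appended to each leaf. If the root of $Z$ has zero excess, then all nodes do, contradicting Lemma 9(2).

Otherwise, take the first node of zero excess on a shortest branch of $Z$. Its copy below $y$ is two levels higher than its copy below $r$. The ancestor of the latter copy at that higher level has positive excess. This contradicts Lemma 9(1).

(b) Let $p_1,p_2$ be the neighbors of $r$. If they lie in the same inner component, apply (a) to the child $p_1$. Otherwise, let their inner components have $m_1$ and $m_2$ arcs. The root has excess $m_1+m_2$. At depths 2 and 3, the two shortest branches have excesses $m_2$ and $m_1$. This contradicts Lemma 9(2). ∎

### A.2 States That Resemble Stars

A 1-state is *exceptional* if $M=\{x\}$ and exactly two arcs leave $x$, namely $xr$ and $xt$.

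**Lemma 11.** Let $q\ge2$. If $o(\sigma)<q$ and $T(\sigma)$ is isomorphic to the tree of a $q$-star, then $q=2$ and $\sigma$ is exceptional.

*Proof.* The state has $q$ children, all direct, and so $x\ne r$.

Let $q=2$. By Lemma 10, $o=1$. Thus $r$ has one out-neighbor $w$ and two in-neighbors. Since $\lambda=4$, a shortest completion that does not begin with $xr$ has the form $x\,a\,r\,w\,r$, where $a$ is the in-neighbor other than $w$. So the two children are $a$ and $r$. Then $x$ is an in-neighbor of $r$, which forces $x=w$. We have a 1-state with $M=\{x\}$ and $t=a$.

The child $r$ has only one child, so it corresponds to a neighbor of the star's root that has no inner arcs. The node $x\,a\,r\,x$ corresponds to a visit to that same neighbor and therefore has one child. Hence $xa$ has multiplicity one, and $\sigma$ is exceptional.

Let $q\ge3$, and use induction. Choose distinct children $a_1,a_2\ne r$. Each has a child $b_i$ such that $\sigma_i=\sigma a_ib_i$ has the tree of a $(q-1)$-star. Note that $o(\sigma_i)=o(\sigma)$.

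If $o(\sigma)=q-1$, then $\lambda(\sigma_i)=2o(\sigma_i)$, so $\sigma_i$ is a star. Thus $a_i$ is the unique in-neighbor of $r$ in $\sigma$ that is not an out-neighbor. This contradicts $a_1\ne a_2$.

If $o(\sigma)<q-1$, both $\sigma_i$ are exceptional. So $b_1=b_2$ is the unique out-neighbor $p$ of $r$. In $\sigma_1$, the current vertex $p$ has two outgoing arcs and hence one incoming arc. But both $rp$ and $a_2p$ remain, a contradiction. ∎

### A.3 Proof of Proposition 7

We use induction on the height. Let $\psi\colon T(\sigma)\to T(\sigma')$ be an isomorphism. Primes refer to $\sigma'$. The leaves show that $\mu(r)=\mu(r')$. By (2), both states have the same distance $\delta=\operatorname{dist}(x,t)$.

If $\delta=0$, the children $r$ and $r'$ are the only direct ones. So $\psi$ matches them, and induction applies to the other children. Now let $\delta>0$. Then $r$ is a child exactly if $x\in M$. If neither state has such a child, or if $\psi$ matches $r$ with $r'$, induction applies again. By symmetry, the remaining situation is
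$$x\in M,\qquad \psi\text{ maps }\alpha=\sigma r\text{ to }\beta=\sigma'y',\qquad y'\ne r'.$$

From $\beta$, every inner walk to $t'$ followed by $r'$ leads to a $q$-star. Its preimage is a proper descendant of $\alpha$ and so has $o<q$. Lemma 11 excludes $q\ge3$. Two cases remain.

**Case $q=2$.** Write $M=\{x,u\}$. Each of the preimages just considered is exceptional. It therefore arises from $\alpha$ by leaving $r$ once and not returning. Since the in-neighbors of $r$ in $\alpha$ are $t$ and $u$, this walk starts with $rx$ and ends at $u$, and $ut$ is an arc.

In particular, the walk has more than one step, so $y'\ne t'$. Moreover, every child of $\beta$ other than $r'$ is the image of $\alpha x$. Since $\beta$ has two children, they are $r'$ and one vertex $w'$. Thus $M'=\{y',z'\}$ for some $z'$, and
$$\psi(\alpha x)=\beta w',\qquad \psi(\alpha u)=\beta r'.$$
It follows that $\alpha u$ has exactly the children $r$ and $t$, and both are direct.

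A shortest completion of $\alpha ut$ has $\delta-1$ inner arcs. After using $rx$, it must reach $t$ or $u$ along inner arcs. This requires at least $\delta$ or $\delta-1$ arcs, respectively. Hence $\operatorname{dist}(x,u)=\delta-1$, and the only direct child of $\alpha ut$ is $r$.

Two direct steps from $\alpha u$ therefore lead to $\alpha urx$ or $\alpha utr$, and both have spent trees. So the 1-state $\beta r'y'w'$ has a spent tree. By Lemma 10,
$$z'\text{ is not in the inner component of }t'\text{ in }\beta r'y'w'.\tag{3}$$

Let $w$ follow $x$ on a shortest inner path to $t$ through $u$. Suppose that $\psi(\sigma w)=\sigma'w''$ with $w''\ne r'$. By induction, there is a shortest inner path $x'w''\dots t'$ whose penultimate vertex lies in $M'$. This path avoids $y'$, because $y'\ne w''$ and both have distance $\delta-1$ from $t'$. So $z't'$ is an arc. It is still present in $\beta r'y'w'$, contradicting (3).

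Hence $\psi(\sigma w)=\sigma'r'$ and $z'=x'$. The preceding analysis now also applies with the two sides exchanged. It gives $w=u$ and $w'=t'$, so $\delta=2$.

The shortest completions of $\beta r'$ are $r'y'\,t'r'x'r'$ and $r'x'r'y'\,t'r'$. In both, the node after three steps has one child. Thus $\alpha utrx$ has one child, so $u$ is the only inner out-neighbor of $x$. Then $\beta t'=\psi(\alpha x)$ has only the child $r'$. By symmetry, $U(\sigma)$ and $U(\sigma')$ are the paths $x\,u\,t$ and $x'y'\,t'$, with the same additional labels.

Their attributes agree as well. We have $\mu(x)=\mu(x')$, and the nodes matched above give
$$\mu(y')=\mu(r)=\mu(r')=\mu(u),\qquad \mu(t')=\mu(x)=\mu(x')=\mu(t).$$

**Case $q=1$.** Write $M'=\{p'\}$. The tree of $\alpha$ is spent and that of $\sigma$ is not. By Lemma 10 and the observations in A.1, $p'$ is reachable along inner arcs in $\sigma'$ but not in $\beta$. So $x'y'$ is a bridge of the inner digraph, separating $x',p'$ from $y',t'$. Hence $y'$ is the only direct child of $\sigma'$ other than $r'$.

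The state $\sigma$ has a direct child $y\ne r$ in addition to $r$. Therefore $x'=p'$ and $\psi(\sigma y)=\sigma'r'$. By symmetry, $xy$ is an inner bridge separating $x$ from $y,t$. Let $D_1$ be its side containing $x$, which is balanced, and let $D_2$ be the other side.

We define two trees, ignoring the attributes of leaves.

- $Z$ is $T(D_2,y)$ with a new leaf attached to every node representing $t$.
- $L$ is $T(D_1,x)$ with a new leaf attached to every node representing $x$, and with a new root of attribute $\mu(r)$ on top.

Define $Z'$ and $L'$ in the same way. The nodes of $T(\sigma)$ whose subtrees are not spent are exactly the walks in $D_1$. Among them, those representing $x$ are exactly the ones that have a child with a spent subtree. Hence $\psi$ yields $L\simeq L'$.

Write $AB$ for the tree obtained by replacing every leaf of $A$ by a copy of $B$. This product is associative, and $\lambda(AB)=\lambda(A)+\lambda(B)$. We have $T(\sigma r)=LZ$ and $T(\sigma y)=ZL$. The two exchanged children therefore give
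$$LZ\simeq Z'L,\qquad ZL\simeq LZ'.$$
It follows that $ZL^2\simeq L^2Z$, that $Z'L^2\simeq L^2Z'$, and that $\lambda(Z)=\lambda(Z')=:\ell$.

Choose an even power $K$ of $L$ with $\lambda(K)\ge\ell$. On each branch of $KZ\simeq ZK$, consider the first node with $\lambda=\ell$. In $KZ$, it is the root of a copy of $Z$. In $ZK$, it is the first such node on a branch of a copy of $K$. So all these nodes of $K$ have subtree $Z$. The same holds for $Z'$, and thus $Z\simeq Z'$.

The parents of the leaves of $Z$ are the occurrences of $t$, and $D_2$ contains no vertex of $M$. Hence $U(\sigma y)\simeq U(\sigma'y')$. The isomorphism $\psi$ matches the children other than $r,y$ with those other than $r',y'$, and induction applies to them. Therefore $U(\sigma)\simeq U(\sigma')$. ∎

## Appendix B: Lower Bounds for Merge DAGs

We prove Theorem 8 using three published results. See [12, 14, 18] for background on counting logics.

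- If $n>8$ and $j\le n/4$, every subgroup of $S_n$ of index less than $\binom nj$ contains all even permutations that fix some set of fewer than $j$ points pointwise [7, Theorem 5.2B].
- If finite graphs with distinguished tuples $(G,\bar a)$ and $(H,\bar b)$ are $\mathsf C^j$-equivalent and $|\bar a|<j$, there is a bijection $\pi$ such that $(G,\bar a y)$ and $(H,\bar b\,\pi(y))$ are $\mathsf C^j$-equivalent for all $y$ [13].
- For some $\gamma>0$ and all large $n$, there are non-isomorphic $\mathsf C^{\lfloor\gamma n\rfloor}$-equivalent graphs with fewer than $n$ vertices [4]. Adding universal vertices makes them connected and of order $n$.

Let $V=V(K_n)$. The permutations of $V$ act on the vertex-labeled subtrees $F$ that form the merge DAG. A set $S$ *supports* $F$ if every permutation fixing $S$ pointwise fixes $F$. We write $F_y$ for the child of $F$ labeled $y$, if there is one.

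**Small supports.** We show by induction on the height that every $F$ has a support of size less than $j$. Its orbit has fewer than $\binom nj$ elements. So there is a set $S$ with $|S|<j$ such that all even permutations fixing $S$ pointwise fix $F$. In particular, $S$ contains the label of the root.

Let $\pi$ be an odd permutation fixing $S$ pointwise. For a child $F_y$, choose a transposition $\tau$ outside $S$ and outside a small support of $F_y$. Then $\pi F_y=\pi\tau F_y$ is a child of $\pi\tau F=F$. Hence $\pi F=F$, and $S$ supports $F$.

The intersection of two supports is a support whenever their union is not $V$. Since $S\cup\{y\}$ supports $F_y$, this child has a support of size less than $j$ inside $S\cup\{y\}$.

**Proof of (1).** For a graph $G$ on $V$, let $F[G]$ be the part of $F$ consisting of walks in $G$, with vertex labels replaced by attributes. Suppose that $S$ supports $F$, that $|S|<j$, and that $(G,S)$ and $(H,S)$ are $\mathsf C^j$-equivalent, with $S$ listed in a fixed order. We claim that $F[G]\simeq F[H]$.

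Take the bijection $\pi$ from the second result. It fixes $S$ pointwise and hence fixes $F$. Renaming the vertices of $H$ by $\pi^{-1}$ therefore leaves $F[H]$ unchanged up to isomorphism, and we may assume that $\pi$ is the identity. The root label of $F$ lies in $S$, so it has the same attribute and the same neighbors in both graphs. Each child $F_y$ has a small support inside $S\cup\{y\}$. The claim follows by induction on the height.

For $\mathsf C^j$-equivalent graphs, rename the vertices so that $(G,v)$ and $(H,v)$ are $\mathsf C^j$-equivalent for all $v$. The tree of $v$ is supported by $\{v\}$, so the claim proves (1).

**Proof of (2).** Fix $j$ vertex-disjoint arcs. Suppose that $F$ has a support $S$ with $|S|<j$ and admits $\ell\ge2$ steps through distinct vertices outside $S$. One of the fixed arcs, say $ab$, avoids $S$. By permuting the vertices outside $S$, we may assume that the first two steps go to $a$ and $b$. The resulting subtree has a small support inside $S\cup\{a,b\}$, so it satisfies the same hypothesis with $\ell-2$ steps. Starting with $\ell=h$, we obtain a walk that uses the $j$ fixed arcs at least $\lfloor h/2\rfloor$ times in total. This proves (2).

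Finally, apply (1) to the graphs from the third result, with $j=\lfloor\min(\gamma,1/4)\,n\rfloor$. A rule that distinguishes them has size at least $\binom nj=2^{\Omega(n)}$. ∎
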